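\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\ut}{\tilde{\mathbf{u}}}
\newcommand{\indi}{\mathbb{I}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=15pt\hangafter=1}

\newtheorem{lema}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On the multiplicity distributions of multivariate upcrossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
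\maketitle

\noindent{\bf Abstract:} We consider $d$-dimensional stationary sequences, satisfying condition $\Delta$, whose upcrossings of high levels have a compound Poisson limit that depends on the levels only through the limiting mean numbers $\bnu=(\nu_1,\ldots,\nu_d)$ of upcrossings. All the families of limits obtained as $\bnu$ varies are characterized, with no assumption on tails or extremal indices.

The limiting cluster size probabilities are then studied as functions of the logarithms of the ratios $\nu_j/\nu_d$, on compact sets and up to an affine change of values. For $d=2$ they are exactly the functions of the Wiener algebra. They can be nowhere differentiable on an interval, but only when no margin has a positive extremal index.

Each further dimension allows new functions along line segments. All Hölder--Zygmund functions of order $\beta$ occur on a cube if and only if $\beta>(d-1)/2$.

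An example shows that continuity, homogeneity and consistency of the margins do not make a family a limit: Bell inequalities must hold too.

\section{Introduction}

Consider a stationary sequence $\X=\{(X_{n,1},\ldots,X_{n,d})\}_{n\geq1}$, with marginal sequences $\X_j$ and maxima $M_{n,j}=\max_{i\leq n}X_{i,j}$. We write $\R_+=(0,\infty)$, $\Y=\N_0^d\setminus\{\mathbf 0\}$, $\mathbf 1=(1,\ldots,1)$ and $\indi_A$ for the indicator of $A$. Long range dependence, at levels $\bu=\{(u_{n,1},\ldots,u_{n,d})\}_{n\geq1}$, is restricted as in Nandagopalan (1990).

\begin{defi}
Condition $\Delta(\bu)$ holds if, for some $l_n=o(n)$, $\sup|P(A\cap B)-P(A)P(B)|\to0$. The supremum is over $k\leq n-l_n$ and over $A$ and $B$ determined by the events $\{X_{i,j}\leq u_{n,j}\}$, $j\leq d$, with $i\leq k$ and with $k+l_n\leq i\leq n$, respectively.
\end{defi}

Upcrossings are recorded by $\bS_n=(S_{n,1},\ldots,S_{n,d})$, where
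$$S_{n,j}=\sum_{i=1}^n\indi_{\{X_{i,j}\leq u_{n,j}<X_{i+1,j}\}}\,\delta_{i/n}$$
is a point process on $[0,1]$. For $\bnu\in\R_+^d$, the symbol $\ut^{(\bnu)}$ stands for any levels with
\begin{equation}\label{lev}
nP(X_{1,j}\leq u_{n,j}<X_{2,j})\to\nu_j,\qquad P(X_{1,j}>u_{n,j})\to0,\qquad j=1,\ldots,d.
\end{equation}
The second requirement excludes very low levels, which are also seldom upcrossed. The compound Poisson process with rate $\alpha>0$ and multiplicity distribution $\Pi$ on $\Y$ is denoted by $\bS[\alpha,\Pi]$.

\begin{defi}\label{fam}
The measures $\mu_\bnu=\alpha^{(\bnu)}\Pi^{(\bnu)}$, $\bnu\in\R_+^d$, are the limit family of $\X$ if levels $\ut^{(\bnu)}$ exist for each $\bnu$ and, for every choice of them, $\Delta(\ut^{(\bnu)})$ holds and $\bS_n$ converges in distribution to $\bS[\alpha^{(\bnu)},\Pi^{(\bnu)}]$.
\end{defi}

For $d=1$ the ratio $\alpha^{(\nu)}/\nu$ is the upcrossings index of Ferreira (2006). Viseu {\it et al.} (2010) introduced the multivariate index, which is $\alpha^{(\bnu)}$ divided by the limiting mean number of instants at which some component has an upcrossing. They also examined the dependence of the limit on $\bnu$. They proved that $\mu_{c\bnu}=c\mu_\bnu$, and that the limits for subvectors are recovered when some $\nu_j$ tend to zero. Hence $\Pi^{(\bnu)}$ is constant for $d=1$, and in general it is a function of $d-1$ ratios. In this paper we ask which functions of these ratios it can be.

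The closest results concern exceedances. At one level their limits are compound Poisson (Hsing {\it et al.} (1988)), and Borovkov and Novak (2010) showed with regenerative sequences that every multiplicity distribution occurs. Joint limits for several levels of one sequence were described by Mori (1977), Hsing (1987) and Novak (2002). Multivariate clusters have been described through tail processes (Basrak and Segers (2009), Corveddu (2026)). In these descriptions the mean number of exceedances stays bounded, and the count decreases with the level. Under (\ref{lev}) the mean number of exceedances may diverge, and the number of upcrossings may oscillate arbitrarily fast with the level.

In Section 2 we characterize the limit families. They are generated by random functions which give the number of upcrossings of each level in a cluster, and which need no smoothness beyond measurability.

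Section 3 treats $\Pi^{(\bnu)}(\by)$ as a function of the variables $\log(\nu_j/\nu_d)$, on compact sets and up to an affine change of values. For $d=2$ we obtain exactly the Wiener algebra.

In the same sense, Section 4 shows that each dimension allows functions along segments which the preceding one does not, and Section 5 finds the exact order of Hölder--Zygmund smoothness that guarantees that a function occurs.

Section 6 contains two bivariate examples. The first gives a sharp bound on the amplitude of an oscillating family. The second shows that independence from the choice of levels, in Definition \ref{fam}, is a real restriction.

\section{Limit families of upcrossing point processes}

We begin with some properties shared by all limit families. Let $\mathrm{CP}(\alpha\Pi)$ be the law of $\bS[\alpha,\Pi]([0,1])$.

\begin{lema}\label{basic}
Suppose that $\X$ has limit family $\{\mu_\bnu\}$. Then
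\begin{enumerate}
\item[{\bf(i)}] $\mu_{c\bnu}=c\mu_\bnu$ for $c>0$.
\item[{\bf(ii)}] $\alpha^{(\bnu)}$ and $\mu_\bnu(\by)$ are continuous in $\bnu$.
\item[{\bf(iii)}] $\X_j$ has an upcrossings index $\eta_j$, $P(M_{n,j}\leq u_{n,j})\to e^{-\eta_j\nu_j}$ for all $\ut^{(\bnu)}$, and
$$\eta_j\nu_j=\mu_\bnu(\{\by:y_j\geq1\})\leq\sum_{\by}y_j\mu_\bnu(\by)\leq\nu_j.$$
\item[{\bf(iv)}] If $\eta_j>0$, some nondecreasing sequence $\{w_{n,j}\}_{n\geq1}$ satisfies (\ref{lev}) with $\nu_j=1$.
\end{enumerate}
\end{lema}

\begin{proof}
{\bf(i)} By Proposition 2.3 of Viseu {\it et al.} (2010), replacing $\bu_n$ by $\bu_{[n/c]}$ changes the limit $\bS[\alpha,\Pi]$ into $\bS[c\alpha,\Pi]$. The new levels are $\ut^{(c\bnu)}$.

{\bf(ii)} Let $\bnu^k\to\bnu$ and fix levels $\ut^{(\bnu^k)}$. Choose $n_1<n_2<\cdots$ such that, for the $k$-th levels and $n=n_k$, the quantities in (\ref{lev}) and the law of $\bS_n([0,1])$ (in total variation) are within $1/k$ of their limits. In a sequence $\ut^{(\bnu)}$, replace the $n_k$-th term by that of $\ut^{(\bnu^k)}$, for every $k$. The result is still a sequence $\ut^{(\bnu)}$, so $\mathrm{CP}(\mu_{\bnu^k})\to\mathrm{CP}(\mu_\bnu)$. Now take logarithms of the generating functions.

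{\bf(iii)} The probabilities $P(M_{n,j}\leq u_{n,j})$ and $P(S_{n,j}([0,1])=0)$ differ by $o(1)$, and the second tends to $\exp(-\mu_\bnu(\{\by:y_j\geq1\}))$. The exponent therefore depends on $\nu_j$ alone, and it is linear by (i). The last inequality follows from Fatou's lemma.

{\bf(iv)} Let $\{v_n\}$ satisfy (\ref{lev}) with $\nu_j=1$. After changing finitely many terms, $P(X_{1,j}>v_n)>0$ for all $n$. Put $w_{n,j}=\max_{i\leq n}v_i=v_{i(n)}$, with $i(n)\leq n$. Since $P(X_{1,j}>w_{n,j})\to0$, we have $i(n)\to\infty$. If $i(n)\leq cn$ along a subsequence, with $c<1$, then along it
$$e^{-\eta_j}=\lim P(M_{i(n),j}\leq v_{i(n)})\geq\lim P(M_{[cn],j}\leq v_n)=e^{-c\eta_j},$$
which is false. So $i(n)/n\to1$, and (iv) follows.
\end{proof}

\begin{defi}
A profile is a vector $\bN=(N_1,\ldots,N_d)$ of jointly measurable random functions $N_j:\R_+\to\N_0$ such that
$$E\int_0^\infty N_j(s)\,ds\leq1,\qquad\{s:N_j(s)\geq1\}=(0,W_j),\qquad j=1,\ldots,d,$$
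where the $W_j\geq0$ are random variables and $\max_jW_j$ is a constant $a>0$. We write $\bN(s/\bnu)=(N_1(s/\nu_1),\ldots,N_d(s/\nu_d))$.
\end{defi}

One may think of $N_j(s)$ as the number of upcrossings of $s$ by the $j$-th component of a cluster rescaled to height $a$. A profile, however, need not come from any path.

\begin{prop}\label{rep}
The measures $\{\mu_\bnu\}$ are the limit family of some stationary sequence if and only if there is a profile such that
\begin{equation}\label{eqrep}
\mu_\bnu(\by)=\int_0^\infty P(\bN(s/\bnu)=\by)\,ds,\qquad\by\in\Y,\ \bnu\in\R_+^d.
\end{equation}
In this case $\alpha^{(\bnu)}=E\max_j\nu_jW_j$ and $\eta_j=EW_j$. The sequence can be chosen absolutely regular and with multivariate upcrossings index $\alpha^{(\bnu)}/\sum_j\nu_j$.
\end{prop}

\begin{proof}
The formulas for $\alpha^{(\bnu)}$ and $\eta_j$ follow by summing (\ref{eqrep}).

\smallskip\noindent{\bf Necessity.} If $\eta_j=0$, then $\mu_\bnu$ is carried by $\{y_j=0\}$, and we take $N_j=0$ and delete that component. So assume that all $\eta_j>0$.

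Let $N_j^n(s)$ be the number of runs of exceedances of $w_{\lceil ns\rceil,j}$ in $X_{1,j},\ldots,X_{n+1,j}$. It equals the number of upcrossings unless $X_{1,j}$ exceeds the level. As the levels are monotone, there is $W_j^n\in[0,\infty]$ such that $N_j^n$ is positive on $(0,W_j^n)$ and zero on $(W_j^n,\infty)$. Put $T_n=\max_jW_j^n$. The law of $\bN^n(s/\bnu)$ tends to $\mathrm{CP}(\mu_\bnu/s)$, so for $A\subset\Y$
\begin{equation}\label{small}
\Big|\lim_nP(\bN^n(s/\bnu)\in A)-\frac{\mu_\bnu(A)}s\Big|\leq\Big(\frac{\alpha^{(\bnu)}}s\Big)^2,\qquad\limsup_nP(T_n>s)\leq\frac ds.
\end{equation}

To allow for oscillations of $N_j^n$ we use Young measures. Let $\mathcal K$ consist of the pairs $(\mathbf v,p)$, where $\mathbf v\in[0,1]^d$, $\max_jv_j=1$, and the functions $p_{j,k}\in L^\infty(\R_+)$, $j\leq d$, $k\in\N_0$, satisfy
$$p_{j,k}\geq0,\qquad\sum_kp_{j,k}\leq1,\qquad p_{j,0}=\indi_{[v_j,\infty)}.$$
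With the weak$^*$ topology for each $p_{j,k}$, $\mathcal K$ is compact and metrizable. We use the versions $\liminf_l l\int_s^{s+1/l}p_{j,k}$, which are jointly measurable and satisfy these constraints at every $s$. For $A=\{\by\}$ and $A=\Y$ define $\Phi_\bnu^A$ on $\mathcal K$ by
$$\Phi_\bnu^{\{\by\}}=\int_0^\infty\prod_{j=1}^dp_{j,y_j}(s/\nu_j)\,ds,\qquad\Phi_\bnu^{\Y}=\max_j\nu_jv_j.$$
The integrand vanishes for $s\geq\max_j\nu_j$. Thus $\Phi_\bnu^A\leq\max_j\nu_j$, and $\Phi_\bnu^A$ is continuous in $\bnu$, by the $L^1$ continuity of dilations. Moreover, for a compact box $B=\prod_jB_j\subset\R_+^d$, the function $\int_B\Phi_\bnu^A\,d\bnu$ is continuous on $\mathcal K$. Indeed, $\int_{B_j}p_{j,k}(s/\nu_j)\,d\nu_j$ is weak$^*$ continuous for each $s$, and dominated convergence applies.

For $L\geq2$, let $Q_{n,L}$ be the image in $\mathcal K$ of the measure $(\log L)^{-1}T_n\indi_{\{1<T_n\leq L\}}\,dP$ under
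$$v_j=W_j^n/T_n,\qquad p_{j,k}(s)=\indi_{\{N_j^n(T_ns)=k\}}.$$
A change of variable gives
$$\log L\int\Phi_\bnu^A\,dQ_{n,L}=\int_0^\infty P(\bN^n(s/\bnu)\in A,\ 1<T_n\leq L)\,ds.$$
Let $b=\max\{1,\nu_1,\ldots,\nu_d\}$. When $\bN^n(s/\bnu)\in A$ we have $s\leq bT_n$. If, in addition, exactly one of $s$ and $T_n$ lies in $(1,L]$, then either $s\leq b$, or $s\leq bL$ and $T_n>L/b$. The last integral therefore differs from $\int_1^LP(\bN^n(s/\bnu)\in A)\,ds$ by at most $b+bLP(T_n>L/b)$. By (\ref{small}) and $\alpha^{(\bnu)}\leq db$,
\begin{equation}\label{approx}
\limsup_n\Big|\int\Phi_\bnu^A\,dQ_{n,L}-\mu_\bnu(A)\Big|\leq\frac{b+db^2+d^2b^2}{\log L}.
\end{equation}

Let $Q_L$ be a weak limit point of $\{Q_{n,L}\}_n$. As $\Phi_{\mathbf 1}^\Y=1$, (\ref{approx}) bounds the masses of the $Q_L$, so they have a weak limit point $Q$ as $L\to\infty$. Integrating (\ref{approx}) over boxes, we find that
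$$\int\Phi_\bnu^A\,dQ=\mu_\bnu(A)$$
for almost every $\bnu$. Both sides are continuous, so this holds for every $\bnu$.

Put $a=Q(\mathcal K)=\alpha^{(\mathbf 1)}$. Take $(\mathbf v,p)$ with law $Q/a$ and uniform variables $V_1,\ldots,V_d$ on $(0,1)$, all independent, and set
$$W_j=av_j,\qquad N_j(s)=\inf\Big\{k:\sum_{i\leq k}p_{j,i}(s/a)>V_j\Big\}.$$
Then (\ref{eqrep}) holds, and $N_j(s)\geq1$ exactly when $s<W_j$. Since
$$\int_0^\infty P(\bN(s/\bnu)\neq\mathbf 0)\,ds=\int\Phi_\bnu^\Y\,dQ=\sum_{\by\in\Y}\mu_\bnu(\by),$$
the value $\infty$ occurs only on a $ds\times dP$ null set, where we replace it by 1. Finally, $\nu_jE\int N_j=\sum_\by y_j\mu_\bnu(\by)\leq\nu_j$.

\smallskip\noindent{\bf Sufficiency.} We use a regenerative sequence whose higher cycles follow the profile more closely.

Let $\mathcal S$ be the countable set of right-continuous step functions $h:[0,\infty)\to\N_0$, with finitely many jumps, all at rational multiples of $a$, which are positive on some $[0,w)$, $0\leq w\leq a$, and zero elsewhere. Approximating $\indi_{(0,W_j)}$ and $N_j-\indi_{(0,W_j)}$ separately shows that $N_j$ is almost surely in the $L^1$ closure of $\mathcal S$. Taking the nearest element of a large finite subset of $\mathcal S$, we obtain $H_j^k$ with $E\|H_j^k-N_j\|_1\leq2^{-k}$, $k\geq1$. Let $\delta_j=1-E\|N_j\|_1$, let $I_k$ be an indicator with mean $2^{-k}$, and put
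$$G_j^k=H_j^k+I_k\,[2^k\delta_j/a]\,\indi_{[0,a)}.$$
This takes finitely many values in $\mathcal S$. Since $\sum_kE|H_j^k(s)-N_j(s)|$ is integrable, for almost every $s\in(0,a)$
\begin{equation}\label{step}
P(G_j^k(s)\neq N_j(s))\to0,\qquad EG_j^k(s)\to EN_j(s)+\delta_j/a,
\end{equation}
and both sequences have an integrable bound on $(0,a)$.

Suppose that $h\in\mathcal S$ equals $h_i\geq1$ on $[s_{i-1},s_i)$, where $0=s_0<\cdots<s_l=w$. The {\it path} of $h$ starts at 0. For $i=1,\ldots,l$ in turn, it steps to $s_i$ and then makes $h_i-1$ round trips $s_i\to s_{i-1}\to s_i$. It ends with a step to 0. This path upcrosses each $u\geq0$ exactly $h(u)$ times. In the path of $\mathbf G^k=(G_1^k,\ldots,G_d^k)$, the components run through their paths one after another, while the others stay at 0. Its length is bounded by a constant $\ell_k$. Choose a nondecreasing integer function $k(r)\to\infty$, $r\geq1$, with $\ell_{k(r)}\leq\ell_1+\sqrt r$.

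Let $R$ have density $r^{-2}$ on $(1,\infty)$ and be independent of the $\mathbf G^k$. With probability $1/2$ a {\it cycle} is the single point $\mathbf 0$. Otherwise it is the path of $\mathbf G^{k(R)}$ multiplied by $cR$. Its mean length $\ell$ is finite and does not depend on $c$, and we take $c=2\ell$. Let $\X$ be the stationary version of a concatenation of independent cycles. The current cycle and the position in it form a stationary Harris chain, which is aperiodic because of the one-point cycle. Such chains are absolutely regular (see Bradley (2005)). Hence so is $\X$, and $\Delta(\bu)$ holds for every $\bu$.

Cycles begin and end at $\mathbf 0$, so every upcrossing lies within a cycle. By (\ref{step}), as $u\to\infty$,
$$uP(X_{1,j}\leq u<X_{2,j})=\frac u{2\ell}\int_1^\infty EG_j^{k(r)}\Big(\frac u{cr}\Big)\frac{dr}{r^2}=\int_0^{u/c}EG_j^{k(u/(cs))}(s)\,ds\to1.$$
In particular $X_{1,j}$ is unbounded, and (\ref{lev}) is equivalent to $\nu_{n,j}:=n/u_{n,j}\to\nu_j$ for all $j$. For such levels let $\mathbf U_n$ be the vector of the numbers of upcrossings in a cycle. For $A\subset\Y$,
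$$\frac n\ell P(\mathbf U_n\in A)=\int_0^{n/c}P\big(\mathbf G^{k(n/(cs))}(s/\bnu_n)\in A\big)\,ds.$$
For large $n$, replacing $\mathbf G^{k(\cdot)}$ by $\bN$ changes this integral by at most
$$\sum_{j=1}^d\nu_{n,j}\int_0^aP\big(G_j^{k(u_{n,j}/(cs))}(s)\neq N_j(s)\big)\,ds\to0.$$
By the continuity of dilations, $(n/\ell)P(\mathbf U_n\in A)\to\mu_\bnu(A)$.

Place the $i$-th complete cycle at $i\ell/n$, marked with its counts. By the Poisson limit theorem, the points with nonzero marks converge to a Poisson process with intensity $dt\times\mu_\bnu$. By the strong law, the $i$-th cycle occupies instants $i\ell+o(n)$, uniformly in $i\leq n$. The initial cycle stays below the levels with probability tending to one. Hence $\bS_n$ converges to $\bS[\alpha^{(\bnu)},\Pi^{(\bnu)}]$. No two components have an upcrossing at the same instant, which gives the value of the index.
\end{proof}

In (\ref{eqrep}) the count of each component depends on the profile and on its own level only. This is the structure behind Bell's inequalities. The inequality of Clauser {\it et al.} (1969) takes the following form.

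\begin{coro}\label{bell}
For a bivariate limit family and $\sigma:\N_0\to[-1,1]$ with $\sigma(0)=0$, let $\Gamma(\nu_1,\nu_2)=\sum_\by\sigma(y_1)\sigma(y_2)\mu_\bnu(\by)$. Then
$$\Gamma(\nu_1,\nu_2)+\Gamma(\nu_1,\nu_2')+\Gamma(\nu_1',\nu_2)-\Gamma(\nu_1',\nu_2')\leq2\eta_1\max\{\nu_1,\nu_1'\}.$$
\end{coro}

\begin{proof}
By (\ref{eqrep}), the left side is the $ds\times dP$ integral of an expression $r(q+q')+r'(q-q')$ with $r,r',q,q'\in[-1,1]$. This is at most 2, and it vanishes for $s\geq W_1\max\{\nu_1,\nu_1'\}$.
\end{proof}

\section{Dependence of the multiplicity distribution on the levels}

From now on $d\geq2$ and $m=d-1$. For $\bx\in\R^m$ we set $x_d=0$ and $\bnu(\bx)=(e^{x_1},\ldots,e^{x_d})$. By homogeneity, no other vectors $\bnu$ need be considered. Let $K\subset[-L,L]^m$ be compact.

\begin{defi}
A function $g:K\to\R$ is attainable (in dimension $d$) if there are a limit family, $\by\in\Y$ and constants $b_0$ and $b_1\neq0$ such that
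$$\Pi^{(\bnu(\bx))}(\by)=b_0+b_1g(\bx),\qquad\bx\in K.$$
\end{defi}

The next lemma identifies the attainable functions with multiple correlations.

\begin{lema}\label{corr}
The function $g$ is attainable if and only if there are $C>0$ and jointly measurable random functions $f_1,\ldots,f_d:\R\to[-1,1]$ such that
\begin{equation}\label{eqcorr}
g(\bx)=C\,E\prod_{j=1}^df_j(t+x_j),\qquad\bx\in K,\ t\in[0,1].
\end{equation}
It is then attained at $\by=\mathbf 1$, by a family carried by $\{0,1,2\}^d$ with all $\eta_j>0$.
\end{lema}

\begin{proof}
Constants satisfy (\ref{eqcorr}), and so does $-g$ if $g$ does. If $g_k$ satisfies it with constant $C_k$ and $\sum C_k<\infty$, so does $\sum g_k$: choose $k$ with probability proportional to $C_k$. For necessity it is thus enough to treat $\Pi^{(\bnu(\bx))}(\by)$.

Say that a function of $\bnu\in[e^{-L},e^{L+1}]^d$ {\it factorizes} if it equals $\int\prod_jF_j(\omega,\nu_j)\,\lambda(d\omega)$, with $\lambda$ a finite measure and measurable $F_j$ taking values in $[0,1]$. A product of such functions factorizes, with the product measure. The function $\mu_\bnu(\by)$ factorizes, because only $s\leq b:=ae^{L+1}$ contributes to (\ref{eqrep}). If $V$ is uniform on $(0,b)$ and independent of the profile, then
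$$q(\bnu):=1-\alpha^{(\bnu)}/b=P(\nu_jW_j\leq V,\ j=1,\ldots,d).$$
This event is contained in $\{V\geq ae^{-L}\}$, so $q$ factorizes with a measure of mass less than one. Hence $1/\alpha^{(\bnu)}=b^{-1}\sum_{k\geq0}q(\bnu)^k$ factorizes, and so does $\Pi^{(\bnu)}(\by)$. Taking $\nu_j=e^{t+x_j}$ and using homogeneity, we get (\ref{eqcorr}).

Conversely, assume (\ref{eqcorr}). Put $W_d=a=1/2$, $W_j=ae^{-L}$ for $j<d$, and $c=ae^{-2L-1}$. Let $(\epsilon_1,\ldots,\epsilon_d)$ be uniform among the sign vectors with product 1, and let $V_1,\ldots,V_d$ be uniform on $(0,1)$, independently of each other and of $(f_1,\ldots,f_d)$. For $s<W_j$ set
$$N_j(s)=1\ \text{ if }\ 2V_j<1+\epsilon_jf_j(\log(c/s)),\qquad N_j(s)=2\ \text{ otherwise},$$
except that $N_d(s)=2$ on $(0,W_d)\setminus[c/e,c]$. This is a profile, and $\alpha^{(\bnu(\bx))}=a$ on $K$. For $s=ce^{-t}$, $t\in[0,1]$, we have $se^{-x_j}<W_j$ for all $j$. The product of the $\epsilon_j$ over a nonempty proper subset has mean zero. Therefore
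$$\mu_{\bnu(\bx)}(\mathbf 1)=\int_0^1ce^{-t}\,E\prod_{j=1}^d\frac{1+\epsilon_jf_j(t+x_j)}2\,dt=\frac{c(1-e^{-1})}{2^d}\Big(1+\frac{g(\bx)}C\Big),$$
and Proposition \ref{rep} concludes the proof.
\end{proof}

We shall also need a periodic form of (\ref{eqcorr}). Replace $f_d$ by $f_d\indi_{[0,1]}$, and extend all the $f_j$ from $[-L,L+2)$ with period $p=2L+2$. Then
\begin{equation}\label{per}
g(\bx)=C\,E\int_0^p\prod_{j=1}^df_j(t+x_j)\,dt,\qquad\bx\in K.
\end{equation}

\begin{lema}\label{cos}
If $\psi(\bx)=\sum_{j=1}^d\psi_j(t+x_j)$ for all $\bx\in K$ and $t\in\R$, with measurable real $\psi_j$, then $\cos\psi$ satisfies (\ref{eqcorr}) with $C=2^{d-1}$.
\end{lema}

\begin{proof}
Let $V_1,\ldots,V_m$ be independent and uniform on $[0,2\pi]$, $V_d=-\sum_{j\leq m}V_j$ and $f_j=\cos(\psi_j+V_j)$. Expand the product into $2^d$ exponentials. Only the two in which all signs agree have nonzero mean.
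\end{proof}

The real Wiener algebra $A(K)$ consists of the functions on $K$ of the form $\sum_ka_k\cos(\bxi_k\cdot\bx+\phi_k)$, with real $a_k$ and $\phi_k$, $\bxi_k\in\R^m$ and $\sum|a_k|<\infty$. Its relation with translation invariant sums of products in two variables is classical (Varopoulos (1967)), and it now gives the answer for $d=2$.

\begin{prop}\label{wiener}
Every function in $A(K)$ is attainable. If $d=2$, no other function is.
\end{prop}

\begin{proof}
Apply Lemma \ref{cos} with $\psi_j(t)=\xi_jt$ for $j\leq m$ and $\psi_d(t)=\phi-t\sum_j\xi_j$, and sum the series. Conversely, for $d=2$, (\ref{per}) and Parseval's formula give
$$g(x)=Cp\sum_{k\in\mathbb Z}E\big(\hat f_1(k)\hat f_2(-k)\big)e^{2\pi ikx/p},$$
where $\sum_k|\hat f_1(k)\hat f_2(-k)|\leq1$ by the Cauchy--Schwarz inequality.
\end{proof}

A positive extremal index imposes more regularity. To see this we use the comparison of two levels made by Viseu {\it et al.} (2010).

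\begin{prop}\label{lip}
Suppose that $\X$ has limit family $\{\mu_\bnu\}$ and $\X_j$ has extremal index $\theta_j>0$. If $\bnu$ and $\bnu'$ differ only in the $j$-th coordinate, then
$$|\mu_\bnu(A)-\mu_{\bnu'}(A)|\leq\frac{\eta_j}{\theta_j}\,|\nu_j-\nu_j'|,\qquad A\subset\Y.$$
\end{prop}

\begin{proof}
For each $\tau>0$ there are levels $v_n$ with $nP(X_{1,j}>v_n)\to\tau$ and $P(M_{n,j}\leq v_n)\to e^{-\theta_j\tau}$. Comparing them with $\ut^{(\bnu)}$ through Lemma \ref{basic}(iii), we get $nP(X_{1,j}>u_{n,j})\to\eta_j\nu_j/\theta_j$. Take levels $\ut^{(t\bnu)}$ and $\ut^{(t\bnu')}$ which agree in the other coordinates. Their counts coincide unless some $X_{i,j}$, $i\leq n+1$, exceeds exactly one of the two $j$-th levels. Thus
$$|\mathrm{CP}(t\mu_\bnu)(A)-\mathrm{CP}(t\mu_{\bnu'})(A)|\leq t\eta_j|\nu_j-\nu_j'|/\theta_j.$$
Divide by $t$ and let $t\to0$.
\end{proof}

\begin{coro}
There is an absolutely regular bivariate sequence, with $\eta_1,\eta_2>0$ and a limit family carried by $\{0,1,2\}^2$, for which $x\mapsto\Pi^{(e^x,1)}(1,1)$ is nowhere differentiable on $(-1,1)$. No margin of such a sequence has a positive extremal index.
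\end{coro}

\begin{proof}
The Weierstrass function $\sum_k2^{-k}\cos(13^k\pi x)$ belongs to $A([-1,1])$. If $\theta_1>0$ or $\theta_2>0$, then $\Pi^{(e^x,1)}=\Pi^{(1,e^{-x})}$ is locally Lipschitz in $x$, by Proposition \ref{lip}.
\end{proof}

\section{The effect of the dimension}

One might expect Proposition \ref{wiener} to describe all attainable functions in every dimension. In fact each new component enlarges the class, even along segments. Let
$$g_d(z)=\sum_{k\geq1}\frac{\cos(2^kz^d)}{k^2},\qquad z\in[0,1].$$
Part (ii) below uses the Cauchy--Schwarz method of Gowers (2001). See Frantzikinakis (2015) for its counterpart for multiple correlation sequences.

\begin{prop}\label{dim}
Let $d\geq2$.
\begin{enumerate}
\item[{\bf(i)}] In dimension $d+1$, $g_d(z)$ is attainable on the segment $\bx=(z,2z,\ldots,dz)$, $z\in[0,1]$.
\item[{\bf(ii)}] In dimension $d$, $g_d(z)$ is not attainable on any segment $\bx=\mathbf b+z\mathbf c$, $z\in[0,1]$.
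\end{enumerate}
\end{prop}

\begin{proof}
{\bf(i)} We have
$$\sum_{j=0}^d(-1)^{d-j}\binom dj(t+jz)^d=d!\,z^d.$$
Assign the term $j=0$ to the last component. By Lemma \ref{cos}, every $\cos(2^kz^d)$ satisfies (\ref{eqcorr}) with the same constant, so the series satisfies it too.

{\bf(ii)} Let $h(z)$ be attainable on the segment. By (\ref{per}), with $b_d=c_d=0$,
$$h(z)=C\,E\int_0^p\prod_{j=1}^df_j(t+b_j+c_jz)\,dt.$$
Let $Z_1,\ldots,Z_d,Z_1',\ldots,Z_d'$ be independent and uniform on $[0,1/d]$, and put $Z=\sum_jZ_j$. Set $z=Z$ and replace $t$ by $t-\sum_ic_iZ_i$, as periodicity allows. The $j$-th factor then does not depend on $Z_j$. For fixed $t$ and $f_1,\ldots,f_d$, apply the Cauchy--Schwarz inequality $d$ times. The $j$-th application duplicates $Z_j$ and removes all copies of the $j$-th factor. The resulting $d$-fold difference of $Z^d$ is $d!\prod_j(Z_j-Z_j')$, so
$$\big|Eh(Z)e^{i\lambda Z^d}\big|\leq Cp\,\Big|E\exp\Big(i\lambda\,d!\prod_{j=1}^d(Z_j-Z_j')\Big)\Big|^{1/2^d}.$$
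Now $|v|^{1/2}|Ee^{iv(Z_1-Z_1')}|$ is bounded and $E|Z_j-Z_j'|^{-1/2}<\infty$. With $\gamma=2^{-d-1}$ we obtain
\begin{equation}\label{decay}
Eh(Z)e^{i\lambda Z^d}=O(|\lambda|^{-\gamma}).
\end{equation}
This applies in particular to $h=1$. Every nonzero number $2^k\pm2^l$ has modulus at least $2^{k-1}$, hence
$$Eg_d(Z)e^{i2^kZ^d}=\frac1{2k^2}+O(2^{-k\gamma}).$$
So $g_d$ violates (\ref{decay}).
\end{proof}

\begin{coro}
For $d\geq3$ and $K=[0,2]^m$, some attainable function does not belong to $A(K)$.
\end{coro}

\begin{proof}
The proof of (i), with $\psi_j=0$ for the extra components, gives a family which attains $g_2$ on the segment $(z,2z,0,\ldots,0)$. If its probability $\Pi^{(\bnu(\bx))}(\mathbf 1)$ belonged to $A(K)$, then $g_2$ would belong to $A([0,1])$. It would be attainable in dimension 2, contrary to (ii).
\end{proof}

\section{Smoothness conditions}

Let $\Lambda^\beta=B^\beta_{\infty,\infty}(\R^m)$ be the Hölder--Zygmund class of order $\beta>0$, which is the usual Hölder class when $\beta$ is not an integer. A periodic function belongs to $\Lambda^\beta$ if and only if it is a sum $\sum_kP_k$ of trigonometric polynomials with degrees $O(4^k)$ and $\|P_k\|_\infty=O(4^{-k\beta})$ (see Nikol'skii (1975)).

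By Bernstein's theorem, smoothness of order $\beta>m/2$ implies membership of $A(K)$. We show that attainability has the same threshold, although the attainable class is larger for $d\geq3$.

We need a bound for a random multilinear form. Corollary 1.6 of Boedihardjo (2024) gives it with $(\log M)^2$ in place of $\log M$, which would not settle the case $\beta=m/2$ here. We therefore prove it directly, grouping coordinates by size as is done for random matrices (Lata\l a (2005)).

\begin{lema}\label{signs}
Let $M\geq2$, $B=\{M,\ldots,2M-1\}$ and $B'=\{mM,\ldots,2mM-1\}$. There are signs $\varepsilon(\bxi)$, $\bxi\in B^m$, such that
\begin{enumerate}
\item[{\bf(i)}] $D(\bx)=\sum_\bxi\varepsilon(\bxi)e^{2\pi i\bxi\cdot\bx}$ has norm at least $M^{m/2}/2$ in $L^1([0,1]^m)$.
\item[{\bf(ii)}] For all $a_1,\ldots,a_m\in\mathbb C^B$ and $a_d\in\mathbb C^{B'}$, the form
$$T(a_1,\ldots,a_d)=\sum_\bxi\varepsilon(\bxi)\,a_1(\xi_1)\cdots a_m(\xi_m)\,a_d(\xi_1+\cdots+\xi_m)$$
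has modulus at most $C_d\log M\prod_j\|a_j\|_2$, where $C_d$ depends only on $d$.
\end{enumerate}
\end{lema}

\begin{proof}
Choose independent fair signs. Since $E|D(\bx)|^2=M^m$ and $E|D(\bx)|^4\leq3M^{2m}$, Hölder's inequality gives $E\|D\|_1\geq M^{m/2}/\sqrt3$. As $\|D\|_1\leq M^{m/2}$, (i) has probability at least $2/\sqrt3-1>1/10$.

For (ii) it suffices to treat real vectors. Let $n=mM$. Let $\Theta_{s,j}$ be the supremum of $|T|$ over vectors with at most $s$ nonzero entries each, such that $\|a_j\|_\infty\leq1$ and $\|a_i\|_2\leq1$ for $i\neq j$. Any $d-1$ of the $d$ indices in a term of $T$ determine the remaining one. For fixed vectors of this kind, the squared coefficients of the signs therefore sum to at most 1, and $P(|T|>\lambda)\leq2e^{-\lambda^2/2}$ by Hoeffding's inequality.

There are at most $n^{sd}$ choices of maximal supports. For each choice, each of the $d$ unit balls has a $1/(2d)$-net, in its own norm, with at most $(1+4d)^s$ points. By multilinearity, the supremum of $|T|$ over the balls is at most twice its maximum over the nets. Hence
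$$P(\Theta_{s,j}>2\lambda)\leq2\big((1+4d)n\big)^{sd}e^{-\lambda^2/2}.$$
For a large constant $C$ depending on $d$, it follows that with probability at least $9/10$
$$\Theta_{s,j}\leq C\sqrt{s\log n}\qquad\text{for all }s\geq1,\ j\leq d.$$
Fix signs for which this and (i) hold.

Let $\|a_j\|_2=1$ for all $j$. Let $a_j^{[r]}$ retain only the $2^r-1$ entries of largest modulus, and let $a_j^*(l)$ be the $l$-th largest modulus (zero if there is none). Then $a_j^{[0]}=0$, $a_j^{[R]}=a_j$ for $R=\lceil\log_2(n+1)\rceil$, and
$$T(a_1,\ldots,a_d)=\sum_{r=1}^R\sum_{j=1}^dT\big(a_1^{[r]},\ldots,a_{j-1}^{[r]},\,a_j^{[r]}-a_j^{[r-1]},\,a_{j+1}^{[r-1]},\ldots,a_d^{[r-1]}\big).$$
The term $(r,j)$ has modulus at most $\Theta_{2^r,j}\,a_j^*(2^{r-1})$. By monotonicity, $\sum_r2^ra_j^*(2^{r-1})^2\leq4$. The Cauchy--Schwarz inequality now gives $|T|\leq2Cd\sqrt{R\log n}$, which proves (ii).
\end{proof}

\begin{prop}
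Let $d\geq2$ and let $K\subset\R^{d-1}$ be a cube of positive side. Every real function in $\Lambda^\beta$ is attainable on $K$ if and only if
$$\beta>\frac{d-1}2.$$
\end{prop}

\begin{proof}
Let $g\in\Lambda^\beta$ with $\beta>m/2$. By means of a smooth cutoff, $g$ agrees on $K$ with a periodic function $\sum_kP_k$ in $\Lambda^\beta$. The moduli of the coefficients of $P_k$ sum to $O(4^{km/2}\|P_k\|_\infty)$, which is summable in $k$. So $g\in A(K)$, and Proposition \ref{wiener} applies.

The classes decrease with $\beta$, so for the converse we may take $\beta=m/2$. Let $B_k,B_k',\varepsilon_k,D_k$ be given by Lemma \ref{signs} for $M=4^k$, $k\geq1$. Choose a measurable function $U_k$, of period 1 in each variable and of modulus one, with $U_k\overline{D_k}=|D_k|$. Let $F_M$ be the Fejér kernel with coefficients $(1-|\xi|/M)^+$, and put
$$V_k(\bx)=\prod_{j=1}^me^{3\pi iMx_j}\,(2F_M-F_{M/2})(x_j).$$
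Then $\|V_k\|_1\leq3^m$, $\hat V_k=1$ on $B_k^m$, and $\hat V_k=0$ outside $(M/2,5M/2)^m$, hence on $B_l^m$ for $l\neq k$. The function $G=\sum_k4^{-km/2}\,V_k*U_k$ therefore belongs to $\Lambda^{m/2}$, and
\begin{equation}\label{large}
\sum_{\bxi\in B_k^m}\varepsilon_k(\bxi)\hat G(\bxi)=4^{-km/2}\|D_k\|_1\geq\frac12,\qquad k\geq1.
\end{equation}

Let $\bx^0+[-\delta,\delta]^m\subset K$, with $0<\delta\leq1$. Let $g$ be the real or the imaginary part of $G$, and suppose that $g((\bx-\bx^0)/\delta)$ is attainable. In (\ref{eqcorr}) put $t=\delta s_d$, $x_j=x_j^0+\delta(s_j-s_d)$ and $h_j(s)=f_j(x_j^0+\delta s)$. We get
$$g(s_1-s_d,\ldots,s_m-s_d)=C\,E\prod_{j=1}^dh_j(s_j),\qquad\mathbf s\in[0,1]^d,$$
and so, taking Fourier coefficients on $[0,1]^d$,
$$\hat g(\bxi)=C\,E\big(\hat h_1(\xi_1)\cdots\hat h_m(\xi_m)\,\hat h_d(-\xi_1-\cdots-\xi_m)\big).$$
We have $\|\hat h_j\|_2\leq1$, the sets $B_k$ are disjoint, and so are the sets $B_k'$. By Lemma \ref{signs}(ii),
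$$\sum_{k\geq1}\frac1k\Big|\sum_{\bxi\in B_k^m}\varepsilon_k(\bxi)\hat g(\bxi)\Big|\leq C'E\sum_{k\geq1}\|\hat h_1\|_{\ell^2(B_k)}\|\hat h_d\|_{\ell^2(-B_k')}\leq C'.$$
By (\ref{large}), this cannot hold for both parts of $G$.
\end{proof}

For $d\geq4$ there are thus continuously differentiable functions which are not attainable, although some nowhere differentiable functions are.

\section{Examples}

\begin{ex}
For $0\leq\rho\leq1$, $\xi>0$ and $y_1,y_2\in\{1,2\}$, let
$$\mu_\bnu(y_1,y_2)=\frac{\min\{\nu_1,\nu_2\}}6\Big(1+(-1)^{y_1+y_2}\rho\cos\Big(\xi\log\frac{\nu_1}{\nu_2}\Big)\Big),$$
$$\mu_\bnu(y_1,0)=\frac{(\nu_1-\nu_2)^+}3,\qquad\mu_\bnu(0,y_2)=\frac{(\nu_2-\nu_1)^+}3.$$
This family is homogeneous and Lipschitz. Its $j$-th margin has rate $2\nu_j/3$ and multiplicities uniform on $\{1,2\}$, whatever the other level. We show that {\it it is a limit family for every $\xi$ if and only if $\rho\leq1/\sqrt2$}.

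Suppose that it is a limit family. In Corollary \ref{bell} take $\sigma(1)=-1$ and $\sigma(2)=1$, so that $\Gamma(\nu_1,\nu_2)=\frac23\min\{\nu_1,\nu_2\}\rho\cos(\xi\log(\nu_1/\nu_2))$. With $h=\pi/(4\xi)$, let $\nu_1=1$, $\nu_1'=e^{-2h}$, $\nu_2=e^{-h}$ and $\nu_2'=e^h$. Each of the four terms, with its sign, is at least $\frac23e^{-2h}\rho/\sqrt2$, and the bound is $4/3$. Hence
$$\rho\leq e^{\pi/(2\xi)}/\sqrt2,$$
which fails for large $\xi$ if $\rho>1/\sqrt2$.

For the converse we use the functions with which Krivine (1979) computed Grothendieck's constant of order two. Let $F(t)=\operatorname{sign}\sin t$. Let $G$ be odd, with $G(t+\pi)=-G(t)$, and equal on $[0,\pi/2]$ to $(3z-z^3)/2$, where $z=\min\{4t/\pi,1\}$. Their sine series give, with $\omega_k=k\pi/4$,
$$H(x):=\frac1{2\pi}\int_0^{2\pi}F(t+x)G(t)\,dt=\sum_{k\ \mathrm{odd}}a_k\cos kx,\qquad a_k=\frac{24(\sin\omega_k-\omega_k\cos\omega_k)}{\pi^2k^2\omega_k^3}.$$
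For $k\geq3$, $a_k$ and $\cos\omega_k=\pm1/\sqrt2$ have opposite signs. Direct integration gives $H(\pi/4)=1/2$, so $a_1-\sum_{k\geq3}|a_k|=1/\sqrt2$. Iterating the identity $\cos x=a_1^{-1}\big(H(x)-\sum_{k\geq3}a_k\cos kx\big)$, we obtain
$$\cos x=\sum_kb_kH(kx),\qquad\sum_k|b_k|\leq\sqrt2.$$

Let $\rho\leq1/\sqrt2$ and let $V$ be uniform on $[0,2\pi]$. Independently of $V$, choose $k$ with probability $\rho|b_k|$ and put
$$f_1(t)=\operatorname{sign}(b_k)F(k\xi t+V),\qquad f_2(t)=G(k\xi t+V).$$
With the remaining probability put $f_1=f_2=0$. These functions are centred and $Ef_1(t+x)f_2(t)=\rho\cos\xi x$. Take $W_1=W_2=2/3$ and further independent uniform variables $V_1,V_2$ on $(0,1)$. For $s<2/3$, let $N_j(s)=2$ if $2V_j<1+f_j(-\log s)$, and $N_j(s)=1$ otherwise. This is a profile with $E\int N_j=1$, and (\ref{eqrep}) yields the given family.
\end{ex}

\begin{ex}
Independence from the choice of levels does not follow from mixing. Let $R$ have density $r^{-2}$ on $(1,\infty)$ and let $J$ be independent of $R$ and uniform on $\{0,1\}$. Consider the step function which on $[0,R)$ equals 1 or 2 according to whether $[\sqrt u]+J$ is even or odd, and which vanishes afterwards. Its path, as in the proof of Proposition \ref{rep}, has length $O(\sqrt R)$. Let a cycle be this path or the point 0, with equal probabilities, and let $\ell<\infty$ be its mean length. Take both components of $\X$ equal to the resulting stationary sequence, which is absolutely regular.

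For $u\geq1$ we have $P(X_{1,j}\leq u<X_{2,j})=3/(4\ell u)$. So (\ref{lev}) means that $u_{n,j}\sim3n/(4\ell\nu_j)$, which leaves the parities of $[\sqrt{u_{n,1}}]$ and $[\sqrt{u_{n,2}}]$ free. Let $\nu_1=\nu_2$. The Poisson argument of Proposition \ref{rep} shows that, if the parities always agree, $\bS_n$ converges with $\Pi$ uniform on $\{(1,1),(2,2)\}$. If they always differ, it converges with $\Pi$ uniform on $\{(1,2),(2,1)\}$. Thus $\X$ has no limit family, although both margins have upcrossings index $2/3$.
\end{ex}

\vspace{0.8cm}\noindent{\Large\bf References}

\refmark Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. {\it Stoch. Proc. Appl.} {\bf119}, 1055-1080.

\refmark Boedihardjo, M.T. (2024). Injective norm of random tensors with independent entries. arXiv:2412.21193.

\refmark Borovkov, K. and Novak, S. (2010). On limiting cluster size distributions for processes of exceedances for stationary sequences. arXiv:1004.4955.

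\refmark Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\it Probab. Surveys} {\bf2}, 107-144.

\refmark Clauser, J.F., Horne, M.A., Shimony, A. and Holt, R.A. (1969). Proposed experiment to test local hidden-variable theories. {\it Phys. Rev. Lett.} {\bf23}, 880-884.

\refmark Corveddu, A. (2026). Spectral measure and tail process for multivariate dynamical extremes. arXiv:2610.16999.

\refmark Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Prob.} {\bf43}, 927-937.

\refmark Frantzikinakis, N. (2015). Multiple correlation sequences and nilsequences. {\it Invent. Math.} {\bf202}, 875-892.

\refmark Gowers, W.T. (2001). A new proof of Szemer\'edi's theorem. {\it Geom. Funct. Anal.} {\bf11}, 465-588.

\refmark Hsing, T. (1987). On the characterization of certain point processes. {\it Stoch. Proc. Appl.} {\bf26}, 297-316.

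\refmark Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance point process for a stationary sequence. {\it Prob. Th. Rel. Fields} {\bf78}, 97-112.

\refmark Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. {\it Adv. Math.} {\bf31}, 16-30.

\refmark Lata\l a, R. (2005). Some estimates of norms of random matrices. {\it Proc. Amer. Math. Soc.} {\bf133}, 1273-1282.

\refmark Mori, T. (1977). Limit distributions of two-dimensional point processes generated by strong-mixing sequences. {\it Yokohama Math. J.} {\bf25}, 155-168.

\refmark Nandagopalan, S. (1990). Multivariate Extremes and Estimation of the Extremal Index. PhD Thesis, University of North Carolina at Chapel Hill.

\refmark Nikol'skii, S.M. (1975). {\it Approximation of Functions of Several Variables and Imbedding Theorems.} Springer.

\refmark Novak, S.Y. (2002). Multilevel clustering of extremes. {\it Stoch. Proc. Appl.} {\bf97}, 59-75.

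\refmark Varopoulos, N.Th. (1967). Tensor algebras and harmonic analysis. {\it Acta Math.} {\bf119}, 51-112.

\refmark Viseu, C., Pereira, L., Martins, A.P. and Ferreira, H. (2010). On the multivariate upcrossings index. arXiv:1006.1596.

\end{document}
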